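# Trading Head Dimension for KV Cache Slots: Lower Bounds on Real-Valued Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Gelberg et al. showed that functions on a finite alphabet have transformer implementations whose Key–Value (KV) cache compresses to one slot. Their head dimension may grow linearly with the context length. We ask what narrower heads can achieve. Counting storage suggests that $n/d$ slots of dimension $d$ should suffice for a prefix of $n$ numbers. We prove two lower bounds that rule this out for real-valued tokens, at any depth and precision.

First, take almost any analytic transformer without normalization, with $L$ layers, $H$ heads per layer and width at least $HL$. Every implementation of its function with $HL$ heads of dimension $d$ needs $n-2d$ slots per head for lossless compression of an $n$-token prefix. This holds for all locally Lipschitz feedforward maps and compression policies. For each fixed standard architecture, it also holds for arbitrary policies, on some finite alphabet and at some positive error.

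Second, consider averaging $h$ selected numbers from a Gaussian prefix, at constant mean squared error. For locally Lipschitz policies whose compressed output has bounded mean squared gradient, the optimal budget with $J$ heads is $\Theta(nh/(J^2d))$ over a wide range of parameters. In particular, $n$ numbers can require a cache of $\Omega(n^2)$ numbers.

## 1 Introduction

KV cache compression replaces the keys and values of a long prefix by a few slots, which may be selected from the original cache or synthesized [2, 3]. Its success depends on the model. Gelberg, Eitan, Bronstein, Gal and Maron [1] proved that almost every sequence-to-vector function on a finite alphabet has both an incompressible implementation and one that needs a single slot. They then used continued pretraining to move language models toward compressible implementations.

Their one-slot construction writes a description of the whole prefix into one wide value vector. It leaves open what retraining can achieve with heads much narrower than the context. One might hope to pack several tokens into each slot, so that doubling the head dimension halves the budget.

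Existing lower bounds do not exclude this. Bounds for a fixed attention head [6, 7] need not survive retraining. Bounds on the number of stored bits [4, 5] do survive, but say nothing once the cache has room for the prefix.

**This work.** We identify an obstruction that remains when the cache has room to spare. Attention gives a single weight to all coordinates of a slot. Consequently, the gradient of a token's output with respect to a head's key matrix, or its value matrix, has rank at most one. An $r\times d$ matrix of rank one has fewer than $r+d$ degrees of freedom. This limits how the output's dependence on the prefix can vary from one suffix to another, however large the feedforward networks are.

**Contributions.**

1. For almost every transformer in a family of analytic architectures, every lossless, locally Lipschitz compressed implementation with equally many heads needs $r\ge n-2d$ slots. Widening the heads to any $d=o(n)$ thus saves only $o(n)$ slots (Theorem 3.1(1)).
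2. For each fixed standard architecture, the same bound holds in the setting of [1], with an arbitrary policy, a suitable finite alphabet and a suitable positive error (Theorem 3.1(2)).
3. For sparse averaging of Gaussian tokens at constant error, we determine the tradeoff between slots, heads and head dimension up to constants, over a wide parameter range. Here we assume a locally Lipschitz policy and a bounded mean squared gradient (Theorem 3.3 and Proposition 3.4).

## 2 Compressed Implementations: Problem Formulation

A prefix consists of $n$ real vectors, and we regard it as a point $a\in\mathbb R^p$. The suffix is a single token $b$. Compressibility in [1] requires accuracy on all suffixes, so lower bounds for one-token suffixes apply to it. We consider one scalar coordinate of the output.

An implementation has $J$ query heads in total, numbered in order of layers. Its key and value dimensions are at most $d$, and we pad them to equal $d$. A *policy with budget $r\ge1$* is a map

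$$\mathsf C(a)=\big(k_{js}(a),\,v_{js}(a),\,\beta_{js}(a)\big)_{j\in[J],\,s\in[r]},\qquad k_{js},v_{js}\in\mathbb R^d,\quad \beta_{js}\in\mathbb R .$$

The policy sees the entire prefix, but not $b$. The logit biases $\beta_{js}$ are those of Attention Matching [3]. The policies of [1] are a special case with $\beta=0$.

**Definition 2.1 (Compressed implementation).** Write $\bar v_{js}=(v_{js},1)$. A compressed implementation consists of a policy and, for each $b$, locally Lipschitz maps $Q_1^b,\dots,Q_J^b,Y^b$. Its output $y(a,b)$ is computed by

$$q_j=Q_j^b(z_1,\dots,z_{j-1}),\qquad w_{js}=e^{\langle q_j,k_{js}\rangle+\beta_{js}},\qquad z_j=\sum_{s=1}^r w_{js}\bar v_{js},\qquad y=Y^b(z_1,\dots,z_J).$$

The vector $z_j\in\mathbb R^d\times(0,\infty)$ holds the prefix's contributions to the numerator and denominator of head $j$. The head's output is a smooth function of $z_j$ and of the query, key and value of $b$, which earlier layers determine.

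Definition 2.1 therefore includes every softmax transformer with locally Lipschitz feedforward and normalization maps. Positional encodings and logit scaling are absorbed into the queries and cached entries. There is no bound on the residual width, the feedforward size, the weights or the Lipschitz constants.

A *standard architecture* is a softmax transformer architecture of fixed finite size. Its other components are built from sums, products, ReLU, GELU, SiLU, tanh, and LayerNorm or RMSNorm with a positive stabilizing constant. Its weights and token embeddings are free.

## 3 Motivation and Theoretical Results

> *How many KV slots can be saved by reimplementing a function with wider heads?*

Our first result concerns functions computed by typical transformers. Fix a causal *reference architecture* with $L$ layers, $H$ heads per layer, any head dimension, and residual width $D\ge HL$. It reads tokens in $\mathbb R^D$ directly. Each layer applies residual multi-head attention and then a residual two-layer feedforward network, whose activation is real analytic on $\mathbb R$ (for example, GELU). There is no normalization or positional encoding. For weights $\theta$, let $f_\theta(a,b)$ be the first coordinate of the last token's final representation.

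**Theorem 3.1.** *For Lebesgue-almost every $\theta$, the following statements hold for all positive integers $n,J,r,d$ with*

$$J(r+2d)<nHL .$$

1. *Let $U$ be a nonempty open set of $n$-token prefixes. No compressed implementation with parameters $(J,r,d)$ and a policy that is locally Lipschitz on $U$ equals $f_\theta$ on $U\times\mathbb R^D$.*
2. *For every standard architecture with $J$ heads of dimension at most $d$, there are $\varepsilon>0$ and a finite alphabet $A\subset\mathbb R^D$ such that all weights, embeddings and policies of budget $r$ satisfy*
$$\max_{a\in A^n,\ b\in A}|y(a,b)-f_\theta(a,b)|>\varepsilon .$$

With $J=HL$, the theorem gives $r\ge n-2d$, and the uncompressed reference model attains $r=n$. For a fixed reference model and $d\approx\sqrt n$, the prefix fits into $O(\sqrt n)$ slots, yet $n-O(\sqrt n)$ slots are required.

At $d=nD$, one slot suffices with an unrestricted feedforward map: as in [1], uniform attention can deliver the whole prefix. So linear head dimension is both necessary and sufficient for lossless one-slot compression in the setting of part 1.

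In the terminology of [1], part 2 says that no transformer of the given architecture both approximates $f_\theta$ within $\varepsilon/2$ on $A$ and is $(n+1,\varepsilon/2,r)$-compressible.

Both parts rest on the following lemma.

**Lemma 3.2.** *Suppose the policy is differentiable at $a$. There are a polynomial map $\Phi$ of degree at most three and a bilinear map $B$,*

$$\Phi:\mathbb R^{J(r+2d)}\to\mathbb R^p,\qquad B:\mathbb R^{2Jr}\times\mathbb R^{2Jd+1}\to\mathbb R^p,$$

*both independent of $b$, with the following property. For every $b$ such that $q_1,\dots,q_J,y$ are differentiable at $a$, the gradient $\nabla_a y(a,b)$ lies in the images of both maps.*

To prove Theorem 3.1, we find $nHL$ partial derivatives of $f_\theta$ that are algebraically independent as functions of $b$. A polynomial map with fewer than $nHL$ inputs cannot produce them. The proofs are in Appendices A.1 and A.3.

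The error in Theorem 3.1(2) may be very small. The next example shows that the obstruction also appears at constant error.

**An explicit example: sparse averaging.** We use a one-query version of a task of Sanford, Hsu and Telgarsky [11]. Let $h$ divide $n$, and split $[n]$ into $h$ equal blocks. The prefix is $x\sim\mathcal N(0,I_n)$, with one number per token. The suffix token names a set $S$ containing one index from each block, chosen uniformly and independently. The target is

$$f(x,S)=\frac1{\sqrt h}\sum_{i\in S}x_i .$$

With this normalization, $\mathbb E f^2=1$ and $\|\nabla_x f\|_2=1$.

**Theorem 3.3.** *Let a compressed implementation have a locally Lipschitz policy on $\mathbb R^n$. Suppose that $\mathbb E[yf]\ge\kappa>0$ and $\mathbb E\|\nabla_x y\|_2^2\le\Lambda^2$, where $0<\Lambda<\infty$. Then*

$$(2Jr+h)(2Jd+h)\ \ge\ \Big(\frac{\kappa}{7\Lambda}\Big)^4 nh .$$

*If $\mathbb E(y-f)^2\le1/4$, one may take $\kappa=1/2$.*

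The quantity $\Lambda$ concerns only the end-to-end map. Individual layers and the policy may be arbitrarily ill-conditioned.

*Proof sketch.* Gaussian integration by parts shows that $\nabla_x y$ correlates with the indicator of $S$. At a fixed prefix, all these gradients lie in the image of one bilinear map, so their tensor powers span a space of small dimension. Such a space cannot have a large projection onto many of the orthonormal tensors indexed by subsets of $[n]$. Appendix A.2 gives the full proof.

**Proposition 3.4.** *Let $J$ divide $h$, let $\ell\ge2$ divide $n/h$, and let $\varepsilon>0$. There is a one-layer transformer with a bilinear readout and $J$ heads of dimension $d=\ell h/J$ that satisfies $\mathbb E(y-f)^2\le\varepsilon^2$ and $\|\nabla_x y\|_2\le1+\varepsilon$. An affine policy compresses its cache to $r=n/(J\ell)+1$ slots without changing its output.*

Fix mean squared error $1/4$ and $\Lambda=2$. Under these divisibility conditions, the two results give the optimal budget

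$$r=\Theta\!\left(\frac{nh}{J^2d}\right)\qquad\text{whenever}\quad 2h\le Jd\le c_0n,$$

where $c_0=1/(5\cdot28^4)$. Indeed, Theorem 3.3 gives $2Jr+h\ge 2c_0nh/(Jd)$, and $h$ is at most half of the right side.

Storing the prefix takes only about $n/(Jd)$ slots, so the budget exceeds the storage requirement by a factor of order $h/J$. For example, take $J=1$ and $d=2h=\delta n$, with a constant $\delta\le c_0$. The prefix fits into $O(1)$ slots, but $\Omega(n)$ slots are needed, and they hold $\Omega(n^2)$ numbers.

**Why regularity is needed.** Quantize each $x_i$ to a digit in $\{0,\dots,K-1\}$, and make the quantizer Lipschitz by interpolating on a set of small measure. Store all the digits as one number in base $K$. For each $S$, a bounded piecewise linear readout then attains any desired mean squared error with $J=r=d=1$. Hence Theorem 3.3 fails without a bound on $\Lambda$.

The same encoding handles any function on a finite alphabet, given a large enough feedforward network. This is why Theorem 3.1(2) fixes the architecture before the alphabet.

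## 4 Related Work

**Memory lower bounds.** Haris and Onak [4] and Chen et al. [5] bound the number of bits needed to approximate attention, by reductions from INDEX. These bounds hold for arbitrary decoders, so they cannot exceed the description length of the prefix. Ours use the fact that the decoder reads the cache through attention, and they apply to caches much larger than the prefix.

**Compressing given attention heads.** Liberty, Andoni and Kleiner [6] obtain nearly optimal attention coresets. Haverbeck et al. [7] determine minimax errors for compressing one head. For exact compression, Fan [8] uses linear independence of exponentials to show that a head must retain its distinct cache rows. Usami et al. [9] give lower bounds for exactly fusing several heads into one. We also allow new query maps, adaptive layers and nonlinear readouts. To our knowledge, earlier slot lower bounds that allow all these changes go no further than storage counting.

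**Computational and representational bounds.** Haverbeck et al. [10] prove conditional time lower bounds for attention after polynomial-time preprocessing. Saha et al. [12] prove arithmetic circuit lower bounds for evaluating transformers. In our model, preprocessing and feedforward computation are free. Sanford et al. [11] determine, up to logarithmic and precision factors, the width that an attention unit needs for sparse averaging. Proposition 3.4 is a blockwise variant of their construction, with several tokens packed into each slot.

**Algebraic methods.** Bounding real-valued communication through derivatives goes back to Abelson [13]. The annihilating polynomial in Appendix A.3 follows Strassen [14]. Counting products of coordinates is the method of Shoup and Smolensky [15], which Raz [16] developed for sets that avoid images of low-degree maps. Lemma A.1 is a version of that count which needs only correlation, on average, with the image.

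## 5 Conclusion

On real-valued tokens, and under the stated regularity assumptions, a cache with room for the prefix can still have far too few slots. For almost every reference transformer, the function determines the lossless budget to within $2d$ once the number of heads is held fixed. For sparse averaging, the same obstruction gives a tight tradeoff at constant error. These limits apply to every training procedure, since they apply to every choice of weights.

## A Theory

### A.1 Gradients of Compressed Implementations

*Proof of Lemma 3.2.* Write $\partial$ for the derivative with respect to the prefix, evaluated at $a$. Define linear maps $\delta_j:\mathbb R^p\to\mathbb R^{d+1}$ by

$$\delta_j=\sum_s w_{js}\Big[\partial\bar v_{js}+\bar v_{js}\big(\langle q_j,\partial k_{js}\rangle+\partial\beta_{js}\big)\Big].$$

Thus $\delta_j$ is the derivative of $z_j$ with the query held fixed, and

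$$\partial z_j=\delta_j+\sum_s w_{js}\bar v_{js}\langle\partial q_j,k_{js}\rangle .$$

Let $u\in\bigcap_j\ker\delta_j$. We show by induction that $(\partial z_j)u=0$. If this holds for all $i<j$, then $z_i(a+tu)-z_i(a)=o(t)$ for those $i$. Since $Q_j^b$ is locally Lipschitz, $(\partial q_j)u=0$, and hence $(\partial z_j)u=0$. The same argument for $Y^b$ gives $(\partial y)u=0$.

A linear functional that vanishes on $\bigcap_j\ker\delta_j$ equals $\sum_j\langle\lambda_j,\delta_j\rangle$ for some $\lambda_j\in\mathbb R^{d+1}$. Therefore

$$\partial y=\sum_{j,s}w_{js}\langle\lambda_j,\partial\bar v_{js}\rangle+\sum_{j,s}w_{js}\langle\lambda_j,\bar v_{js}\rangle\big(\langle q_j,\partial k_{js}\rangle+\partial\beta_{js}\big).\tag{1}$$

Only $w,\lambda,q$ depend on $b$, and (1) is a polynomial of degree at most three in them. It is unchanged if we divide $(w_{js})_s$ by $w_{j1}>0$ and multiply $\lambda_j$ by the same number. We may thus take $w_{j1}=1$. This leaves $(r-1)+(d+1)+d=r+2d$ variables per head and defines $\Phi$.

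The last coordinate of $\partial\bar v_{js}$ is zero. So (1) is also a fixed bilinear function of

$$\big(w_{js},\ w_{js}\langle\lambda_j,\bar v_{js}\rangle\big)_{j,s}\in\mathbb R^{2Jr}\qquad\text{and}\qquad\big((\lambda_{j1},\dots,\lambda_{jd},q_j)_j,\ 1\big)\in\mathbb R^{2Jd+1}.$$

This defines $B$. ∎

**Note.** If the policy is locally Lipschitz on an open set, then so are the queries and the output, for each $b$. By Rademacher's theorem, the lemma applies at almost every point of that set, simultaneously for any finite collection of suffix tokens.

### A.2 Explicit Example: Sparse Averaging

**Lemma A.1.** *Let $B:\mathbb R^P\times\mathbb R^Q\to\mathbb R^n$ be bilinear, and let $\mathcal G$ be the set of vectors in its image with Euclidean norm at most one. Let $S$ be a random $h$-subset of $[n]$ with $\Pr[T\subseteq S]\le(h/n)^{|T|}$ for all $T$. Put*

$$W(S)=\sup_{g\in\mathcal G}\sum_{i\in S}|g_i|,\qquad \alpha=\sqrt{\frac{h(P+h-1)(Q+h-1)}{n}} .$$

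*Then $(\mathbb E\,W^2)^{1/2}\le7\sqrt\alpha$.*

*Proof.* Fix $1\le t\le h$, and let $V_t=\operatorname{span}\{g^{\otimes t}:g\in\mathcal G\}$. The tensor $B(u,\xi)^{\otimes t}$ is a polynomial that is homogeneous of degree $t$ in each of $u$ and $\xi$. It lies in the span of its coefficient tensors, so

$$\dim V_t\le\binom{P+t-1}{t}\binom{Q+t-1}{t}\le\frac{(\alpha^2n/h)^t}{(t!)^2}.$$

For each $t$-subset $T$ of $[n]$, define

$$\mu_T=\sup_{g\in\mathcal G}\prod_{i\in T}g_i^2,\qquad \mathbf e_T=\frac1{\sqrt{t!}}\sum_{(i_1,\dots,i_t)}\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_t},$$

where the sum runs over the orderings of $T$. The $\mathbf e_T$ are orthonormal, and $\langle\mathbf e_T,g^{\otimes t}\rangle=\sqrt{t!}\prod_{i\in T}g_i$.

Let $\Pi$ be the orthogonal projection onto $V_t$. Since $g^{\otimes t}\in V_t$ has norm at most one, $\|\Pi\mathbf e_T\|^2\ge t!\,\mu_T$. Summing over $T$ gives $t!\sum_T\mu_T\le\operatorname{tr}\Pi=\dim V_t$. Hence $Z_t=\sum_{T\subseteq S,\,|T|=t}\mu_T$ satisfies

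$$\mathbb E Z_t\le\frac{\alpha^{2t}}{(t!)^3}\le\Big(\frac{e^3\alpha^2}{t^3}\Big)^t .$$

By Jensen's inequality,

$$\big\|Z_t^{1/(2t)}\big\|_{L^2}\le e^{3/2}\alpha\,t^{-3/2}.\tag{2}$$

For any $g\in\mathcal G$, the $t$-th largest of $(|g_i|)_{i\in S}$ is at most $Z_t^{1/(2t)}$, as one sees by taking $T$ to index the $t$ largest. The $t_0$ largest entries sum to at most $\sqrt{t_0}$. Thus, for every integer $t_0\ge0$,

$$W\le\sqrt{t_0}+\sum_{t_0<t\le h}Z_t^{1/(2t)} .$$

We now apply Minkowski's inequality and (2). If $\alpha<1/7$, take $t_0=0$. Since $e^{3/2}\zeta(3/2)<12$, we get $\|W\|_{L^2}\le12\alpha\le7\sqrt\alpha$.

Otherwise take $t_0=\lceil9\alpha\rceil\le16\alpha$. Using $\sum_{t>t_0}t^{-3/2}\le2/\sqrt{t_0}$ and $2e^{3/2}<9$, we get

$$\|W\|_{L^2}\le\sqrt{t_0}+\frac{9\alpha}{\sqrt{t_0}}\le4\sqrt\alpha+3\sqrt\alpha .\qquad∎$$

*Proof of Theorem 3.3.* Our random set satisfies the hypothesis of Lemma A.1. Indeed, $\Pr[T\subseteq S]$ is zero if $T$ meets some block twice, and is $(h/n)^{|T|}$ otherwise.

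There are finitely many sets $S$. So for almost every $x$, Lemma 3.2 places all the gradients $\nabla_x y(x,S)$ in the image of one bilinear map, with $P=2Jr$ and $Q=2Jd+1$. This image is closed under scaling. Lemma A.1 and Cauchy–Schwarz give

$$\mathbb E_S\sum_{i\in S}\Big|\frac{\partial y}{\partial x_i}(x,S)\Big|\le7\sqrt\alpha\,\big(\mathbb E_S\|\nabla_x y(x,S)\|_2^2\big)^{1/2}.$$

Stein's identity [17] states that $\mathbb E[x_i\,u(x)]=\mathbb E[\partial u/\partial x_i]$ for every locally Lipschitz $u$ with $\mathbb E\|\nabla u\|_2<\infty$. Apply it to each $y(\cdot,S)$ and integrate the last display over $x$:

$$\kappa\le\mathbb E[yf]=\frac1{\sqrt h}\,\mathbb E\sum_{i\in S}\frac{\partial y}{\partial x_i}\le7\Lambda\sqrt{\frac\alpha h}\le7\Lambda\left(\frac{(2Jr+h)(2Jd+h)}{nh}\right)^{1/4}.$$

This is the claimed bound. The final assertion follows from $\mathbb E[yf]\ge1-\|y-f\|_{L^2}$. ∎

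*Proof of Proposition 3.4.* Assign $h/J$ blocks to each head. Split every block into groups of $\ell$ tokens, and label the groups within a block by distinct unit vectors in $\mathbb R^2$. Since $d\ge2h/J$, each block of a head can have its own coordinate plane in key space.

In its assigned head, the key of token $i$ is its group label, placed in the plane of its block. Its value is $x_i$ times the basis vector indexed by its block and its offset within the group. There are exactly $d=\ell h/J$ such indices. In all other heads its key and value are zero, and the suffix token has zero keys and values in every head. These vectors are carried in the token embeddings and read by coordinate projections.

In the plane of each block, the query for $S$ is $R$ times the label of the group that meets $S$. The $d$ tokens of the selected groups have logit $R$. All other logits are at most $(1-\gamma)R$, for some $\gamma>0$ independent of $R$. As $R\to\infty$, attention becomes uniform on the selected tokens, and the head outputs their entries divided by $d$, each in its own coordinate.

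The readout sums the coordinates that belong to $S$ and multiplies by $d/\sqrt h$. This is bilinear in the head outputs and an indicator vector carried by the suffix embedding. For each $S$, the output is linear in $x$, and its coefficient vector tends to $\mathbf 1_S/\sqrt h$. Taking $R$ large gives both estimates.

To compress a head, replace each class of prefix tokens with equal keys by one slot. This slot has the common key, the mean value, and bias equal to the logarithm of the class size. The policy is affine in $x$ and leaves $z_j$ unchanged. There are at most $n/(J\ell)+1$ classes. ∎

**Note.** The bias can be placed in an extra key coordinate, paired with a constant query coordinate. The construction therefore also works with the bias-free policies of [1], at head dimension $d+1$.

### A.3 Incompressibility for Almost Every Transformer

We begin with a single scalar head. For $x\in\mathbb R^n$ and $t\in\mathbb R$, let

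$$\varphi(x,t)=\frac{t\,e^{t^2}+\sum_i x_ie^{tx_i}}{e^{t^2}+\sum_i e^{tx_i}} .$$

**Lemma A.2.** *If $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$, then no nonzero real polynomial vanishes on $\{\nabla_x\varphi(x,t):t\in\mathbb R\}$.*

*Proof.* Put $E_i=e^{tx_i-t^2}$. Then

$$\varphi=\frac{t+\sum_k x_kE_k}{1+\sum_kE_k},\qquad \frac{\partial\varphi}{\partial x_i}=\frac{E_i\,\big(1+t(x_i-\varphi)\big)}{1+\sum_kE_k}=:G_i(t,E),$$

and each $G_i$ is rational in $(t,E)$.

The functions $t,E_1,\dots,E_n$ are algebraically independent. To see this, write a relation among them as

$$\sum_{\mu\in\mathbb Z_{\ge0}^n}p_\mu(t)\,e^{t\langle\mu,x\rangle-|\mu|t^2}=0,$$

with finitely many nonzero polynomials $p_\mu$. The exponents are distinct polynomials without constant term. If some $p_\mu$ were nonzero, one term would dominate all the others as $t\to\infty$, a contradiction.

Consequently, if a polynomial $P$ vanishes on the gradients, then $P\circ G$ is the zero rational function. At $t=0$, the map $G(0,E)=E/(1+\sum_kE_k)$ sends the positive orthant onto an open set. Hence $P=0$. ∎

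Fix $n$ and put $m=nHL$. Let $\nabla'$ denote the gradient in the $m$ coordinates $a_{ij}$ with $i\le n$ and $j\le HL$. Choose $\Delta$ so large that

$$M:=\binom{m+\Delta}{m}>\binom{m-1+3\Delta}{m-1}.$$

This is possible because the two sides have degrees $m$ and $m-1$ in $\Delta$. For $g_1,\dots,g_M\in\mathbb R^m$, define

$$\Psi(g_1,\dots,g_M)=\det\big(g_\nu^{\,\mu}\big)_{\nu\in[M],\ |\mu|\le\Delta},$$

where the columns are indexed by the monomials of degree at most $\Delta$.

Suppose all the $g_\nu$ lie in the image of a polynomial map of degree at most three in fewer than $m$ variables. Composing the $M$ monomials with this map gives polynomials of degree at most $3\Delta$ in at most $m-1$ variables. By the choice of $\Delta$, they are linearly dependent, so $\Psi=0$. In particular, if $J(r+2d)<m$, then

$$\Psi\big(\nabla'y(a,b^1),\dots,\nabla'y(a,b^M)\big)=0\tag{3}$$

whenever Lemma 3.2 applies at $a$ to the tokens $b^1,\dots,b^M$. We next show that the reference model violates this identity.

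**Lemma A.3.** *There are $b^1,\dots,b^M\in\mathbb R^D$ such that, for almost every $\theta$, the function*

$$\Gamma(\theta,a)=\Psi\big(\nabla'f_\theta(a,b^1),\dots,\nabla'f_\theta(a,b^M)\big)$$

*is nonzero for almost every $a$.*

*Proof.* Define weights $\theta_\eta$ as follows. All feedforward outputs are zero. Head $j\in[HL]$ uses residual coordinate $j$ as its scalar query, key and value, with the query scaled to cancel the logit normalization. It adds $\eta$ times its output to residual coordinate $1$.

At $\eta=0$ every layer is the identity. Differentiating in $\eta$ therefore gives

$$f_{\theta_\eta}(a,b)=b_1+\eta F(a,b)+O(\eta^2),\qquad F(a,b)=\sum_{j=1}^{HL}\varphi\big((a_{1j},\dots,a_{nj}),b_j\big).$$

By analyticity, $\eta^{-1}\nabla'f_{\theta_\eta}\to\nabla'F$ as $\eta\to0$.

Choose $a^*$ with coordinates linearly independent over $\mathbb Q$. The coordinates $b_j$ vary independently, so $\{\nabla'F(a^*,b):b\in\mathbb R^D\}$ is a Cartesian product of $HL$ sets of the kind in Lemma A.2. Applying that lemma to one factor at a time shows that no nonzero polynomial vanishes on the product. The $M$ monomials are thus linearly independent functions on it, and we can choose $b^1,\dots,b^M$ at which their evaluation matrix is nonsingular.

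Scaling all arguments of $\Psi$ by $\eta$ multiplies it by a power of $\eta$. Hence $\Gamma(\theta_\eta,a^*)\ne0$ for small $\eta\ne0$.

The function $\Gamma$ is real analytic, and a nonzero real analytic function on Euclidean space vanishes only on a null set. Apply this fact first to $\Gamma(\cdot,a^*)$, and then to $\Gamma(\theta,\cdot)$ for each $\theta$ with $\Gamma(\theta,a^*)\ne0$. ∎

From now on, fix $\theta$ outside the union over $n$ of the null sets in Lemma A.3, and assume $J(r+2d)<m$.

*Proof of Theorem 3.1(1).* Suppose $y=f_\theta$ on $U\times\mathbb R^D$. Then (3) gives $\Gamma(\theta,a)=0$ for almost every $a\in U$, contradicting Lemma A.3. ∎

For part 2, we replace an arbitrary policy by one that is smooth almost everywhere. Below, *definable* refers to the Pfaffian closure of the real field with restricted analytic functions. This structure is o-minimal [18]. It defines $\exp$ and $\operatorname{erf}$, and hence every standard architecture, jointly in its inputs and weights. It also defines each $f_\theta(\cdot,b)$ restricted to a compact cube.

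We use four standard facts about o-minimal structures [19, Chapters 3–7].

- **(O1)** A definable family of nonempty sets has a definable choice function.
- **(O2)** For a definable map on $X\subseteq\mathbb R^p$, there is an open set $X'\subseteq X$ on which the map is $C^1$, with $X\setminus X'$ null.
- **(O3)** For a definable family of functions on an interval, there is a number $K$ with the following property. For each member, the domain is, up to finitely many points, a union of at most $K$ open intervals on which that member is $C^1$ and monotone.
- **(O4)** A definable family of sets has finite VC dimension.

*Proof of Theorem 3.1(2).* Choose a closed cube $\Omega$ of prefixes, of side $\rho>0$, on which $\Gamma(\theta,\cdot)$ has no zero. By compactness, there is $\tau>0$ such that

$$a\in\Omega,\quad \sum_{\nu=1}^M\|g_\nu-\nabla'f_\theta(a,b^\nu)\|_1\le\tau\quad\Longrightarrow\quad\Psi(g_1,\dots,g_M)\ne0 .\tag{4}$$

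Let $\omega$ list the weights of the given architecture and the embeddings of $b^1,\dots,b^M$ at position $n+1$. Let $y_\nu(\omega,c)$ be the output on suffix $b^\nu$ when the compressed cache is $c$. Define

$$X_{\omega,\varepsilon}=\big\{a\in\Omega:\ \text{some cache } c \text{ has } |y_\nu(\omega,c)-f_\theta(a,b^\nu)|\le\varepsilon\text{ for all }\nu\big\}.$$

These sets form a definable family. By (O1), choose a witness $c(\omega,\varepsilon,a)$ definably. Put

$$\mathrm{err}_\nu(a)=y_\nu\big(\omega,c(\omega,\varepsilon,a)\big)-f_\theta(a,b^\nu)$$

on $X_{\omega,\varepsilon}$, and put $\mathrm{err}_\nu=0$ on the rest of $\Omega$.

We first bound the gradients of these errors from above. Apply (O3) to their restrictions to axis-parallel segments. This gives one $K$ that is valid for all segments and all $\nu,\omega,\varepsilon$. Since $|\mathrm{err}_\nu|\le\varepsilon$, the absolute derivative along each segment has integral at most $2K\varepsilon$. By Fubini's theorem,

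$$\frac1{\operatorname{vol}\Omega}\int_\Omega\sum_\nu\|\nabla'\mathrm{err}_\nu\|_1\le\frac{2KmM\varepsilon}{\rho}.\tag{5}$$

We next bound them from below. By (O2), the policy $c(\omega,\varepsilon,\cdot)$ is $C^1$ on an open subset of $X_{\omega,\varepsilon}$ with null complement. So (3) holds for this policy almost everywhere on $X_{\omega,\varepsilon}$. At those points, (4) shows that the integrand in (5) exceeds $\tau$. Taking $\varepsilon=\rho\tau/(4KmM)$, we obtain

$$\operatorname{vol}X_{\omega,\varepsilon}\le\tfrac12\operatorname{vol}\Omega\qquad\text{for every }\omega .$$

The sets $\Omega\setminus X_{\omega,\varepsilon}$ all have relative measure at least $1/2$, and by (O4) they form a family of finite VC dimension. The ε-net theorem [20] gives a finite set $\mathcal P\subset\Omega$ that meets every member of such a family.

Let $A$ consist of $b^1,\dots,b^M$ and all tokens that occur in $\mathcal P$. For any weights and embeddings, some $a\in\mathcal P\subseteq A^n$ lies outside $X_{\omega,\varepsilon}$. Whichever cache a policy assigns to this prefix, the error exceeds $\varepsilon$ on some $b^\nu$. ∎

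## B Limitations

Theorem 3.1(2) gives no explicit bound on the error or the alphabet size, and both depend on the architecture and on $n$. It does not show that trained language models are incompressible at practical tolerances.

Theorem 3.3 allows constant error, but it excludes discontinuous policies such as hard quantization and data-dependent hard eviction. Its query set is supplied in one token, and its constants are not optimized.

Both bounds weaken as the total number of heads grows. We do not know whether the tradeoff of Theorem 3.3 holds for binary tokens and arbitrary policies at logarithmic precision.
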